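# Symmetric Duality with Arbitrary Constraints: A Short Proof of a Corrected Form of Balas's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas [1] stated a duality theorem for symmetric nonlinear programs in which two blocks of variables, one maximizing and one minimizing, range over arbitrary sets. The kernel is assumed twice differentiable and concave-convex in the remaining variables, and separable with respect to one of the two blocks. The primal is assumed to have an optimal solution at which the Hessian in the convex variables is positive definite.

Under somewhat weaker assumptions we give a short, self-contained proof of the complementary slackness and saddle-point statements, and of the joint optimum statement when the separated block is the maximizing one. When it is the minimizing one, the joint optimum statement is false. We give a counterexample, and two additional regularity conditions, either of which restores it.

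## 1. Introduction

Dantzig, Eisenberg and Cottle [2] associated a symmetric pair of dual programs with a concave-convex function. Theorem 1 of Balas [1] extends their duality theorem to problems in which some variables are confined to arbitrary sets, such as the integers. It asserts a joint optimum (I), complementary slackness (II) and a saddle-point property (III), under either of two separability assumptions.

That theorem cannot be proved in full, because statement I fails under one of the two assumptions. In the example of Section 3.2 all its hypotheses hold and both problems have optimal solutions, but the optimal values are 0 and 1. Section 2 proves everything else that the theorem asserts, and recovers the failing case under an additional hypothesis.

The argument in [1] interchanges extrema by a separation lemma and then appeals to the duality theorem of [2]. The latter rests on Fritz John's multiplier rule, applied to constraints that already contain a gradient. Another route to the continuous case, taken by Stoer [3] and by Mangasarian and Ponstein [4], passes through a minimax theorem. The present proof needs none of these results, nor any separating hyperplane. Its main step is to minimize one explicit function on a compact set, which yields dual feasibility and both slackness conditions together.

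Two ingredients are borrowed. Moving the maximizing variable along a segment, while a unique minimizer holds the other variable in place, is a classical device in proofs of the minimax theorem (see [5] and [6, Chapter VI]). Strict convexity has long been used in place of a definite Hessian in converse duality (see [4]). What we add is to shrink the constraint slack along with the move, so that the device applies directly to the gradient-constrained problem. The descriptions of the methods of [2]–[7] are given from memory, and no proof below depends on them.

## 2. The Dual Pair and the Duality Theorem

Let $x=(a,y)$ and $u=(b,v)$, where $a$ and $b$ range over arbitrary fixed sets $A$ and $B$, while $y\in R^n$ and $v\in R^m$. In [1] the blocks $a,y,b,v$ are called $x^1,x^2,u^1,u^2$. Juxtaposition of vectors denotes the scalar product.

Let $K(x,u)=K(a,y,b,v)$ be a real function, differentiable in $y$ and in $v$, and put

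$$f=K-v\nabla_vK,\qquad Z=\{(x,u)\mid y,v\ge0,\ \nabla_vK\ge0\},$$

$$g=K-y\nabla_yK,\qquad W=\{(x,u)\mid y,v\ge0,\ \nabla_yK\le0\}.$$

The primal and dual problems are

$$\text{(P)}\qquad z=\inf_{b}F(b),\qquad F(b)=\sup_{a,y,v}\{f\mid (x,u)\in Z\},$$

$$\text{(D)}\qquad w=\sup_{a}G(a),\qquad G(a)=\inf_{y,b,v}\{g\mid (x,u)\in W\},$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Thus $z$ and $w$ are the min-max and max-min of [1] whenever those exist. A point of $Z$ is *optimal for P* if $f=F(b)=z$ there. A point of $W$ is *optimal for D* if $g=G(a)=w$ there.

**Definition 1.** $K$ is *separable with respect to $a$* if $K=K_1(a)+K_2(y,b,v)$, and *with respect to $b$* if $K=K_1(b)+K_2(a,y,v)$.

**Definition 2.** A point $(\bar x,\bar u)$ with $\bar y,\bar v\ge0$ is *$v$-regular* if

$$K(\bar x,\bar b,v)>K(\bar x,\bar u)+(v-\bar v)\nabla_vK(\bar x,\bar u)\qquad\text{for all } v\ge0,\ v\ne\bar v .$$

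It is *$y$-regular* if $-K$ satisfies the corresponding inequality in $y$.

If $K$ is convex and twice differentiable in $v$, a positive definite Hessian $\nabla_{vv}K(\bar x,\bar u)$ implies $v$-regularity. Indeed, convexity gives the weak inequality. Equality at some $v\neq\bar v$ would make $K(\bar x,\bar b,\cdot)$ affine between $\bar v$ and $v$, with zero second derivative in that direction. Likewise, if $K$ is concave and twice differentiable in $y$, a negative definite $\nabla_{yy}K$ implies $y$-regularity.

We use one fact from calculus, seen by varying one coordinate at a time. At a local minimum $v$ of a differentiable function $\psi$ on the nonnegative orthant,

$$\nabla\psi(v)\ge0,\qquad v\nabla\psi(v)=0. \tag{1}$$

**Lemma 1 (Perturbation).** *Fix $a$ and $b$ and omit them from the notation. Let $K$ be concave in $y\ge0$ for each $v\geq 0$. Suppose that $f$ attains its maximum $\mu$ over $Z$ at a $v$-regular point $(\bar y,\bar v)$. Then $(\bar y,\bar v)\in W$, and $f=g=K=\mu$ at this point.*

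*Proof.* It suffices to show that

$$K(y,\bar v)\le\mu\le K(\bar y,v)\qquad\text{for all } y,v\ge0. \tag{2}$$

For then $K(\bar y,\bar v)=\mu$, and (1), applied to $K(\bar y,\cdot)$ and to $-K(\cdot,\bar v)$, gives the assertion.

Put $q=\nabla_vK(\bar y,\bar v)\ge0$ and $\varphi(v)=K(\bar y,v)-qv$. Then $\varphi(\bar v)=\mu$, and regularity says that $\varphi(v)>\mu$ for every other $v\ge0$. Since $qv\ge0$, the right-hand inequality of (2) follows.

Suppose that $K(y,\bar v)>\mu$ for some $y\ge0$. Choose $r>0$ so that $K(y,\cdot)>\mu$ on

$$C=\{v\ge0 : |v-\bar v|\le r\}.$$

On the compact set $S=\{v\ge0 : |v-\bar v|=r\}$ we have $\varphi\ge\mu+\delta$ for some $\delta>0$. For $0<t<1$ put

$$y_t=(1-t)\bar y+ty,\qquad \psi_t(v)=K(y_t,v)-(1-t)qv .$$

By concavity, $\psi_t\ge(1-t)\varphi+tK(y,\cdot)$. Hence

$$\psi_t>\mu\ \text{ on } C,\qquad \psi_t>\mu+(1-t)\delta\ \text{ on } S .$$

As $t\to0$ we have $\psi_t(\bar v)\to\mu$, so we can fix $t$ with $\psi_t(\bar v)<\mu+(1-t)\delta$. Let $v^*$ minimize $\psi_t$ on $C$. Then $v^*\notin S$, so $v^*$ is a local minimum on the orthant, and (1) gives

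$$\nabla_vK(y_t,v^*)\ge(1-t)q\ge0,\qquad v^*\nabla_vK(y_t,v^*)=(1-t)qv^* .$$

Thus $(y_t,v^*)\in Z$ and $f(y_t,v^*)=\psi_t(v^*)>\mu$, a contradiction. ∎

**Theorem 1.** *Assume that*

1. *$K$ is concave in $y$ and convex in $v$ for $y,v\ge0$, the other variables being fixed;*
2. *$K$ is differentiable in $y$ and in $v$;*
3. *$K$ is separable with respect to $a$ or with respect to $b$.*

*Let $(\bar x,\bar u)$ be a $v$-regular optimal solution of P. Then:*

**I. Joint Optimum.** *$(\bar x,\bar u)\in W$ and $g(\bar x,\bar u)=G(\bar a)=z\le w$. If $K$ is separable with respect to $a$, then $z=w$ and $(\bar x,\bar u)$ is optimal for D.*

**II. Complementary Slackness.** *$\bar y\nabla_yK(\bar x,\bar u)=0$ and $\bar v\nabla_vK(\bar x,\bar u)=0$.*

**III. Saddle-Point.** *We have*

$$K(x,\bar u)\le K(\bar x,\bar u)\le K(\bar x,u)$$

*whenever, respectively, $(x,\bar u)\in Z$ with $\nabla_vK(x,\bar u)=\nabla_vK(\bar x,\bar u)$, and $(\bar x,u)\in W$ with $\nabla_yK(\bar x,u)=\nabla_yK(\bar x,\bar u)$.*

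By the observation after Definition 2, the hypotheses of [1, Theorem 1] imply these. The only conclusion of [1] that is missing is $w\le z$, and with it optimality for D, when $K$ is separable with respect to $b$ alone. This is the conclusion refuted in Section 3.2.

*Proof of the Theorem.* Lemma 1, with $a=\bar a$, $b=\bar b$ and $\mu=z$, shows that

$$(\bar x,\bar u)\in W,\qquad f=g=K=z\ \text{ at }(\bar x,\bar u). \tag{3}$$

This proves II.

For I, let $p(a,b)$ be the supremum of $f$ over the points of $Z$ with given $a$ and $b$. The separated variable does not occur in the gradients, so

$$p(a,b)=\alpha(a)+\beta(b),$$

where one summand is $K_1$ and the other may take infinite values. Since $p(\bar a,\bar b)=F(\bar b)=z$ is finite, $\bar a$ maximizes $\alpha$. Therefore

$$p(\bar a,b)=F(b)\ge z\qquad\text{for every } b\in B. \tag{4}$$

If $(\bar a,y',b,v')\in Z$ and $(\bar a,y,b,v)\in W$, the tangent inequalities in $v$ and in $y$, together with the signs of the gradients, give

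$$f(\bar a,y',b,v')\le K(\bar a,y',b,v)\le g(\bar a,y,b,v).$$

Taking the supremum over $y',v'$ and using (4), we get $g(\bar a,y,b,v)\ge z$. With (3), this gives $G(\bar a)=z$, and so $z\le w$. If $K$ is separable with respect to $a$, then $\bar a$ maximizes $\alpha=K_1$, and for every $a\in A$

$$G(a)=G(\bar a)+K_1(a)-K_1(\bar a)\le z .$$

This proves I.

For $x$ and $u$ as in III, statement II gives

$$K(x,\bar u)=f(x,\bar u)\le F(\bar b)=z,\qquad K(\bar x,u)=g(\bar x,u)\ge G(\bar a)=z .$$

Since $K(\bar x,\bar u)=z$, this proves III. ∎

**Corollary 1.** *In Theorem 1, let $K$ be separable with respect to $b$. Then $z=w$ and $(\bar x,\bar u)$ is optimal for D, provided that either*

*(i) D has a $y$-regular optimal solution, or*

*(ii) for every $a\in A$, the supremum $p(a,\bar b)$ is attained at a $v$-regular point.*

*Proof.* By statement I we need only show that $w\le z$.

(i) Replace $K$ by $-K$ and exchange the roles of $x$ and $u$. This exchanges P and D, changes the signs of their values, and makes the separated block the maximizing one. Statement I for the new pair gives $z=w$.

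(ii) By Lemma 1, the point attaining $p(a,\bar b)$ lies in $W$ and has $g=p(a,\bar b)$. Hence $G(a)\le p(a,\bar b)\le F(\bar b)=z$ for every $a$. ∎

No novelty is claimed for these two conditions. As we recall it, Balas's later account [7] imposes definite Hessians at the optimal solutions of both problems, which corresponds to (i). Condition (ii) corresponds to requiring, for every $a$, what the proof in [1] verifies at $\bar a$.

## 3. Special Cases

### 3.1. Programs with missing blocks of variables

If $a$ is absent, that is, if $A$ is a single point, then $K$ is separable with respect to $a$, and Theorem 1 gives the joint optimum. If $b$ is absent as well, we obtain the duality theorem of [2].

The cases in which $y$ or $v$ is absent, treated separately in [1, Corollary 1], need no separate argument here. Theorem 1 and our Corollary 1 allow $n=0$ or $m=0$, with the conditions on the missing block being void. For $m=0$, the set $C$ in Lemma 1 is a point and $S$ is empty.

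### 3.2. A mixed-integer program with unequal optimal values

Let $A=\{0,1\}$, $y=(y_1,y_2)\in R^2$ and $v\in R$, and let $b$ be absent. This is the mixed-integer setting $M_1=\emptyset$ of [1], in which separability with respect to $b$ is automatic. Put

$$K=\tfrac12v^2+a^2h(y),\qquad h(y)=1-y_1-s(y)^3,\qquad s(y)=\max\{0,\ 2+e^{-y_2}-y_1\}.$$

The function $\tau\mapsto\max\{0,\tau\}^3$ is convex, nondecreasing and twice continuously differentiable, and $2+e^{-y_2}-y_1$ is smooth and convex. So on the whole space $K$ is twice continuously differentiable, concave in $y$ and convex in $v$, with $\nabla_{vv}K=1$.

*The primal.* We have $h(y)<0$ for all $y\ge0$. This is clear if $y_1>1$, and if $0\le y_1\le1$ it follows from $s(y)>1$. The gradient constraint of P is $v\ge0$, and on $Z$

$$f=-\tfrac12v^2+a^2h(y)\le0 ,$$

with equality at $a=0$, $y=0$, $v=0$. This point is therefore optimal for P, and $z=0$. All hypotheses of [1, Theorem 1] are satisfied.

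*The dual.* For $a=0$, all $y,v\ge0$ are feasible and $g=\tfrac12v^2$, so $G(0)=0$. For $a=1$ the gradient constraint is

$$\nabla h(y)=\bigl(-1+3s(y)^2,\ \ 3s(y)^2e^{-y_2}\bigr)\le0 .$$

It holds exactly when $s(y)=0$, for example at $y=(3,0)$. At every such point $h=1-y_1$ and $\nabla h=(-1,0)$, so

$$g=\tfrac12v^2+(1-y_1)+y_1=1+\tfrac12v^2 .$$

Hence $G(1)=1$, and

$$z=0<1=w .$$

Statement I of [1, Theorem 1] is therefore false. The maximum in P, both inner minima in D and the outer maximum in D are all attained, so the failure does not depend on any convention about empty sets or unattained extrema.

The gap in the proof in [1] occurs just after its equation (7). That equation identifies the values of the two continuous subproblems at $\bar a$ only, whereas D maximizes over all $a\in A$. At another $a$, the dual subproblem may have a value larger than $z$, as it does here.
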